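# Reasoning about Aggregate-Combine Graph Neural Networks on Almost All Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) with sum aggregation, integer weights and truncated ReLU are equivalent to the modal logic $K^\#$, and checking one against a specification on all graphs is PSPACE-complete. We ask what happens when the specification only has to hold on almost all directed graphs, drawn with edge probability $cn^{-\alpha}$. We first prove a convergence law: for every such GNN and every $\alpha\ge0$, the acceptance probability has a limit, with no non-degeneracy condition on the weights. We then show that deciding whether the limit is 1 is coNP-complete for $\alpha>1$, PSPACE-complete for $\alpha=1$, and undecidable for every $\alpha<1$. The last case includes the uniform distribution.

## 1 Introduction

Nunn, Sälzer, Schwarzentruber and Troquard [2024] introduced the logic $K^\#$ and showed that it captures a natural class of GNNs. As a result, one can decide in polynomial space whether such a GNN meets a specification on every graph. But a single contrived graph suffices to fail this test. One may prefer to ask whether the errors become negligible on large random inputs.

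Finite model theory suggests that this question should be easier. For first-order logic (FO), validity on finite graphs is undecidable, whereas validity on almost all graphs is PSPACE-complete [Grandjean, 1983]. We show that for $K^\#$ the two problems trade places.

It is not even clear that the limiting probability exists. Existing limit laws for GNNs rely on concentration, and avoid thresholds that compare two counts with the same mean. Integer weights produce such comparisons readily. The outcome then depends on fluctuations, which later layers can amplify, cancel and compare again.

**Overview of the Main Contributions.** We work with random labeled directed graphs with $n$ vertices and edge probability $cn^{-\alpha}$. We prove that:

- for every $K^\#$-formula, the fraction of vertices satisfying it converges in distribution (Theorem 1);
- almost-sure validity is coNP-complete if $\alpha>1$, PSPACE-complete if $\alpha=1$, and not recursively enumerable if $0\le\alpha<1$ (Theorem 2).

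Both results transfer to GNNs (Corollary 1). The first covers rational $\alpha\in(0,1)$, where FO has no convergence law on random graphs [Shelah and Spencer, 1988].

**Example 1.** In a social network, each user likes tea ($p$) with probability $1/2$ and follows each user with probability $1/2$. A GNN recommends a tea shop to the users satisfying $\#p\ge\#\neg p$. Tea drinkers outnumber the others by $Z\sqrt n$, where $Z$ is asymptotically standard normal. The recommended fraction is about $\Phi(Z)$, with $\Phi$ the normal distribution function, so in the limit it is *uniformly distributed on* $[0,1]$.

The tie $\#p=\#\neg p$ holds at about $\sqrt n$ vertices, and two independent ties hold at a bounded number of vertices. Such small sets will store the unknowns of a Diophantine equation.

**Outline.** Section 2 gives the background. Section 3 reduces the evaluation of a formula to a Markov chain, and Section 4 proves convergence. Sections 5 and 6 treat the decision problems for formulas and for GNNs. Section 7 discusses related work and Section 8 concludes. The technical proofs are in the appendix.

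## 2 Background on GNNs and Random Graphs

A *graph* has a finite vertex set $V$, edges $E\subseteq V\times V$, and a valuation of the propositions at each vertex. The formulas of $K^\#$, represented as DAGs, are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\xi\ge0,\qquad \xi::=a\mid 1_\varphi\mid\#\varphi\mid\xi+\xi\mid a\times\xi\qquad(a\in\mathbb Z).$$
At a vertex, $1_\varphi$ is the truth value of $\varphi$, and $\#\varphi$ is the number of successors satisfying $\varphi$. We write $\Diamond\varphi$ for $\#\varphi\ge1$ and $\Box\varphi$ for $\neg\Diamond\neg\varphi$.

A *GNN* starts from the vectors $x_0(u)$ of truth values of the propositions. Layer $t$ computes
$$x_t(u)=\sigma\Big(x_{t-1}(u)C_t+\sum_{uv\in E}x_{t-1}(v)A_t+b_t\Big),$$
where $\sigma(x)=\max(0,\min(1,x))$ is applied componentwise. A linear inequality on the last vector decides acceptance. All parameters are integers.

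**Fact 1** [Nunn et al., 2024]. *GNNs and $K^\#$-formulas can be translated into each other in polynomial time, preserving the accepted pointed graphs. Validity in $K^\#$ is PSPACE-complete.*

Fix reals $c>0$ and $\alpha\ge0$, with $c<1$ if $\alpha=0$, and put $\rho=cn^{-\alpha}$. The random graph $G_n$ has vertex set $[n]$. Each pair in $[n]^2$ is an edge with probability $\rho$, and each proposition holds at each vertex with probability $1/2$, all independently. For $\rho=1/2$ this is the uniform distribution.

**Definition 1.** Let $\mu_n(\varphi)=\Pr((G_n,1)\models\varphi)$. The formula $\varphi$ is *almost surely valid* if $\mu_n(\varphi)\to1$.

We write *w.h.p.* for "with probability $1-o(1)$". We use the following form of the local limit theorem. If $Y$ is a difference of two independent binomial variables and its variance $s^2$ tends to infinity, then, uniformly in $y\in\mathbb Z$,
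$$\Pr(Y=y)=(2\pi s^2)^{-1/2}\big(e^{-(y-\mathbb EY)^2/2s^2}+o(1)\big).\tag{1}$$

## 3 The Census of a Formula

Every layer of a GNN reads the same edges, so the layers are not independent. Their dependence can nevertheless be described exactly.

Fix $\varphi$. Let $\chi_1,\dots,\chi_m$ list first its $k$ propositions and then its subformulas $\xi\ge0$, inner ones first. If $1_\psi$ or $\#\psi$ occurs in $\chi_i$, then $\psi$ is a Boolean combination of $\chi_1,\dots,\chi_{i-1}$.

The *$j$-type* $\theta_j(u)\in\{0,1\}^j$ lists the truth values of $\chi_1,\dots,\chi_j$ at $u$. Given a map $\theta:[n]\to\{0,1\}^j$, the *$\theta$-profile* of $S\subseteq[n]$ is the vector $(|S\cap\theta^{-1}(\tau)|)_\tau$. The *census* $N^j$ is the $\theta_j$-profile of $[n]$.

A $j$-type $\tau$ and a profile $x$ give a truth value to each inequality $\chi_i$ with $i\le j+1$. We read $1_\psi$ off $\tau$, and we replace $\#\psi$ by the sum of the coordinates of $x$ at the types that make $\psi$ true. Let $R_\tau$ be the set of profiles that give every inequality among $\chi_1,\dots,\chi_j$ the value listed in $\tau$. For $k\le j<m$, let $R_\tau^+\subseteq R_\tau$ consist of those that also make $\chi_{j+1}$ true.

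For $R\subseteq\mathbb N^d$ and $N\in\mathbb N^d$, put
$$F_R(N)=\Pr(X\in R),\qquad X_i\sim\mathrm{Bin}(N_i,\rho)\text{ independent}.$$

**Lemma 1.** *Let $j<m$.*

*(a) Given $\theta_j$, the vertices satisfy $\chi_{j+1}$ independently. A vertex of type $\tau$ does so with probability $q_\tau$, where $q_\tau=1/2$ if $j<k$, and $q_\tau=F_{R_\tau^+}(N^j)/F_{R_\tau}(N^j)$ otherwise.*

*(b) W.h.p., $F_{R_\tau}(N^j)\ge n^{-2j}$ for every $\tau$ with $N^j_\tau>0$.*

*Proof.* (a) The case $j<k$ is clear. Let $j\ge k$ and fix a map $\theta$. We claim that $\theta_j=\theta$ if and only if the labels agree with $\theta$ and the successor set of each vertex $u$ has its $\theta$-profile in $R_{\theta(u)}$.

Necessity is immediate. For sufficiency, suppose that $\theta$ is correct on $\chi_1,\dots,\chi_{i-1}$ at all vertices. Then the evaluation of $\chi_i$ described above gives its true value, so $\theta$ is correct on $\chi_i$ too.

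The event $\theta_j=\theta$ thus constrains each successor set separately. Conditionally on it, these sets remain independent, and each is a $\rho$-random set conditioned on its own constraint. This gives (a).

(b) Put $w_j(u)=F_{R_{\theta_j(u)}}(N^j)$. This equals 1 for $j\le k$. For $j\ge k$, a set has its $\theta_{j+1}$-profile in $R_{\tau1}$ exactly when it has its $\theta_j$-profile in $R_\tau^+$. The same holds for $R_{\tau0}$ and $R_\tau\setminus R_\tau^+$.

Hence $w_{j+1}(u)/w_j(u)$ is the conditional probability of the value that $\chi_{j+1}$ actually takes at $u$. This ratio is below $n^{-2}$ with probability at most $2n^{-2}$. A union bound over $u$ and $j$ finishes the proof. ∎

## 4 Convergence

It is not enough to follow the census to leading order.

**Example 2.** For $\rho=1/2$, the formulas $\#p=\#\neg p$ and $\#p=\#\neg p+1$ define sets whose sizes have the same leading term. An inequality that compares these sets depends on lower-order terms.

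We therefore describe the census by functions from a class that is closed under cancellation.

### 4.1 Regular Functions

A *box* is a product $U\subseteq\mathbb R^r$ of bounded open intervals; for $r=0$ it is a point. To *refine* $U$ is to replace it by countably many disjoint sub-boxes that cover it up to a null set. A statement holds *after refinement* if it holds on every box of some refinement. Constants may depend on the box.

**Definition 2.** A function $f(n,z)$ is *regular* on $U$ if, for all large $n$,
$$f(n,z)=n^a\,g(n^{-b_1},\dots,n^{-b_s},z),$$
where $a\in\mathbb R$, all $b_i>0$, and $g$ is real analytic near $\{0\}\times\overline U$.

Regular functions form a ring, which contains $n$, $\rho$ and the coordinates of $z$.

**Lemma 2.** *After refinement, a regular function is either zero or has a representation in which $g(0,z)\neq0$ throughout $\overline U$.*

In the second case, $f$ has constant sign and $|f|=\Theta(n^a)$ uniformly. We call $f$ *large* if $f>0$ and $a>0$. We use the following consequences freely, always after refinement.

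- A nonnegative regular function is bounded or large.
- A bounded regular function $f$ has a uniform limit $f(\infty,z)$.
- If $f_1,\dots,f_l$ are bounded and regular, and $H$ is analytic near the set of their joint limit values on $\overline U$, then $H(f_1,\dots,f_l)$ is regular.
- Maxima, minima, square roots of nonnegative functions, and reciprocals of nonzero functions are regular.

A tuple $\nu$ of regular functions is *admissible* if each entry is large or is a constant in $\mathbb N$. The next lemma is the main analytic step.

**Lemma 3.** *Let $R\subseteq\mathbb N^d$ be Presburger definable, let $\nu$ be admissible, and let $K>0$. After refinement, there is a regular $g$ with*
$$F_R(\nu(n,z))=g(n,z)+O(n^{-K}),$$
*uniformly over the pairs $(n,z)$ with $\nu(n,z)\in\mathbb N^d$.*

Both lemmas are proved in the appendix.

### 4.2 The Convergence Law

**Theorem 1.** *For every $K^\#$-formula $\varphi$, the fraction of vertices of $G_n$ that satisfy $\varphi$ converges in distribution. In particular, $\mu(\varphi)=\lim_n\mu_n(\varphi)$ exists.*

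*Proof.* Call $N^j$ *tame* if there are a countable disjoint union $\Omega$ of boxes, an admissible tuple $\nu$ on each box, and $\Omega$-valued random variables $Z_n$ such that:

1. $Z_n$ is a function of $\theta_j$, defined w.h.p.;
2. $N^j=\nu(n,Z_n)$ w.h.p.;
3. $Z_n$ converges in distribution to a variable $Z$ whose law is absolutely continuous on each box of positive dimension.

Refinement preserves tameness, because the new boxes form an open set that contains $Z$ almost surely. Moreover, finitely many boxes carry all but an arbitrarily small part of the probability. We may therefore argue on one box at a time.

The census $N^0=(n)$ is tame. Suppose that $N^j$ is tame. If $j<k$, put $\tilde q_\tau=1/2$. Otherwise, apply Lemma 3 with $K=2j+2$ to $R_\tau$ and $R_\tau^+$, obtaining $g_\tau$ and $g_\tau^+$. Let $\tilde q_\tau$ be $g_\tau^+/g_\tau$ truncated to $[0,1]$, or $0$ if $g_\tau$ is zero. This function is regular.

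By Lemma 1(b), w.h.p. $|q_\tau-\tilde q_\tau(n,Z_n)|=O(n^{-2})$ for all realized types. So, by Lemma 1(a), up to an error $o(1)$ in total variation we may treat the counts $B_\tau=N^{j+1}_{\tau1}$ as conditionally independent with laws $\mathrm{Bin}(\nu_\tau,\tilde q_\tau)$.

We introduce one new coordinate $W_\tau$ for each $\tau$. Write $M=\nu_\tau$ and $q=\tilde q_\tau$. There are three cases.

- *$M$ is constant.* Put $W_\tau=B_\tau$. Its limit law is $\mathrm{Bin}(M,q(\infty,z))$.
- *$M$ is large, and $Mq$ or $M(1-q)$ is bounded.* Put $W_\tau=B_\tau$ or $W_\tau=M-B_\tau$, respectively. Its limit law is Poisson, and its mean is the limit of the bounded function.
- *$Mq$ and $M(1-q)$ are both large.* Define $W_\tau$ by the exact equation $B_\tau=Mq+W_\tau\sqrt{Mq(1-q)}$. Its limit law is standard normal.

In each case, whenever $z_n\to z$, the law of $W_\tau$ given $Z_n=z_n$ converges weakly to the stated law, which is continuous in $z$. Hence $(Z_n,(W_\tau)_\tau)$ converges in distribution.

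To form the new boxes, take one copy of the old box for each value of the discrete coordinates, and multiply it by unit intervals in the normal coordinates. The limit law is absolutely continuous on these boxes. On each of them, $B_\tau$ and $M-B_\tau$ are regular, and each is constant or large. Thus $N^{j+1}$ is tame.

The number of vertices satisfying $\varphi$ is a sum of coordinates of $N^m$. So their fraction is w.h.p. $f(n,Z_n)$, where $f$ is regular and bounded on each box. It converges in distribution to $f(\infty,Z)$. By symmetry, its expectation is $\mu_n(\varphi)$. ∎

The proof also covers congruence conditions on counts, since Lemma 3 only requires Presburger definability. The theorem fails if a global readout gives access to $n$. For $\rho=1/2$, the property $\Diamond(2\times\#\top=n)$ holds w.h.p. for even $n$ and never for odd $n$.

## 5 Complexity of Almost-Sure Validity

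The parameters $c$ and $\alpha$ are fixed and need not be computable.

### 5.1 Bounded Average Degree

**Proposition 1.** *Almost-sure validity is coNP-complete for $\alpha>1$ and PSPACE-complete for $\alpha=1$.*

*Proof.* For $\alpha>1$, vertex 1 w.h.p. has no successor. So $\varphi$ is almost surely valid if and only if it holds under every valuation when all terms $\#\psi$ are set to 0. This problem is in coNP and contains propositional validity.

For $\alpha=1$, almost-sure validity coincides with validity. Indeed, by unravelling, a satisfiable formula of modal depth $d$ holds at the root of a finite tree of depth at most $d$. The first $d$ levels explored from vertex 1 converge in law to those of a randomly labeled Poisson$(c)$ branching process. This process produces the given tree with positive probability. Now apply Fact 1. ∎

### 5.2 Dense Graphs

We reduce from Hilbert's tenth problem. The set of integer polynomials $P(x_1,\dots,x_k)$ with no root in $\mathbb N^k$ is not recursively enumerable, already for $k=9$ (Matiyasevich; see [Jones, 1982]).

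A *colour* is a conjunction of literals that fixes all the propositions in use. All colours have the same probability $\kappa$.

**Example 3.** Let $\rho=1/2$, and suppose that $\eta$ and $\eta'$ define disjoint sets of bounded sizes $a$ and $b$. The fraction of vertices satisfying $\#\eta=1\wedge\#\eta'=1$ is close to $ab\,2^{-a-b}$. So a linear inequality between such counts can express a polynomial inequality in $a$ and $b$.

**Proposition 2.** *Let $\alpha=0$. From $P$ one can compute a formula $\varphi_P$ of modal depth 3 such that $\liminf\mu_n(\varphi_P)>0$ if $P$ has a root in $\mathbb N^k$, and $\mu_n(\varphi_P)\to0$ otherwise. For $k=9$, four propositions suffice.*

*Proof.* Take distinct colours $B_1,\dots,B_4,C_0,\dots,C_k$, and put
$$\eta_i=C_i\wedge(\#B_1=\#B_2)\wedge(\#B_3=\#B_4).$$
Let $a_i$ be the number of vertices satisfying $\eta_i$, and let $A$ be the set of vertices satisfying some $\eta_i$.

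Given the colouring, the $a_i$ are independent binomial variables. W.h.p. every colour has $\Theta(n)$ vertices, and then the success probability is $O(1/n)$ by (1). Hence $|A|$ is bounded in probability, and $1\notin A$ w.h.p.

With probability bounded away from zero, the sizes of the $B_i$ differ by $O(\sqrt n)$. The success probability is then $\Theta(1/n)$. So every fixed value of $(a_0,\dots,a_k)$ has probability bounded away from zero for large $n$.

On $\mathbb N^k$, the polynomial $Q=1-2P^2$ equals 1 at the roots of $P$ and is negative elsewhere. Let $g\ge1$ bound its degree, and write
$$Q=\sum_{e_1+\dots+e_k\le g}c_e\prod_{i=1}^k\binom{x_i}{e_i},\qquad c_e\in\mathbb Z.$$
Put $e_0=g-e_1-\dots-e_k$ and $\psi_e=\bigwedge_{i=0}^k(\#\eta_i=e_i)$. Define
$$\varphi_P=\Diamond(\#\eta_0\ge g)\wedge\Box(\#\eta_0\le g)\wedge\Big(\sum_e c_e\,e_0!\,(g-e_0)!\times\#\psi_e\ge1\Big).$$

Fix $M$. By Hoeffding's inequality and a union bound, the following holds w.h.p. for *all* $T\subseteq S\subseteq[n]\setminus\{1\}$ with $|S|\le M$. The number of successors of vertex 1 whose own successor set meets $S$ exactly in $T$ is
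$$n\rho^{|T|+1}(1-\rho)^{|S|-|T|}\pm n^{2/3}.$$
Since this covers all $S$, it applies to the random set $A$ whenever $|A|\le M$ and $1\notin A$.

In that case, the first two conjuncts of $\varphi_P$ say that $a_0=g$. If they hold, the sum in the third conjunct equals
$$n\,g!\,\rho^{g+1}(1-\rho)^{|A|-g}\,Q(a_1,\dots,a_k)+o(n).$$
So $\varphi_P$ holds at vertex 1 exactly when $a_0=g$ and $P(a_1,\dots,a_k)=0$.

If $P$ has a root, choosing $M$ large enough gives $\liminf\mu_n(\varphi_P)>0$. Otherwise $\limsup\mu_n(\varphi_P)\le\limsup\Pr(|A|>M)$ for every $M$, so $\mu_n(\varphi_P)\to0$. For $k=9$ we have used $14\le2^4$ colours. ∎

### 5.3 Intermediate Densities

This construction breaks down in sparser graphs. For $\alpha>1/2$, two given vertices w.h.p. have no common predecessor. We use real unknowns instead.

**Example 4.** If $X$ is Poisson with mean $\lambda$, then, with congruences modulo 4,
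$$\Pr(X=0)=e^{-\lambda},\quad\Pr(X=1)=\lambda e^{-\lambda},\quad\Pr(X\equiv1)-\Pr(X\equiv3)=e^{-\lambda}\sin\lambda.\tag{2}$$
The logic has no congruences. But let $Y$ be an independent difference of two large, balanced counts. Then $Y$ is almost uniform near 0, so $\Pr(X=1+4Y)$ is asymptotic to $\Pr(X\equiv1)\Pr(Y=0)$. A formula can therefore test inequalities in $\lambda$ and $\sin\lambda$.

In the appendix we amplify the fluctuations of small sets to obtain Poisson counts whose means are random, with full support in the positive orthant. Sines can then force these means to be close to multiples of $\pi$. This gives the following.

**Proposition 3.** *Let $0<\alpha<1$. From $P$ one can compute a formula $\varphi_P$ such that $\liminf\mu_n(\varphi_P)>0$ if $P$ has a root in $\mathbb N^k$, and $\mu_n(\varphi_P)\to0$ otherwise.*

In Propositions 2 and 3, $\neg\varphi_P$ is almost surely valid exactly when $P$ has no root. Together with Proposition 1, this gives the classification.

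**Theorem 2.** *Almost-sure validity of $K^\#$ is coNP-complete for $\alpha>1$, PSPACE-complete for $\alpha=1$, and not recursively enumerable for $0\le\alpha<1$.*

Propositions 2 and 3 also hold for undirected random graphs, because their proofs never use the independence of two opposite edges.

## 6 Complexity of Almost-Sure Reasoning about GNNs

Identify a GNN $\mathcal A$ with its formula from Fact 1. The problems P1–P4 of Nunn et al. [2024] ask whether $\mathcal A$ and a formula $\varphi$ are equivalent, whether either implies the other, and whether they are jointly satisfiable. Their almost-sure versions ask whether
$$\mu(\mathcal A\leftrightarrow\varphi)=1,\qquad\mu(\mathcal A\to\varphi)=1,\qquad\mu(\varphi\to\mathcal A)=1,\qquad\mu(\mathcal A\wedge\varphi)>0.$$

**Corollary 1.** *These four limits always exist. For $\alpha<1$, all four problems are undecidable, even with $\varphi$ fixed. For $\alpha=1$, they are PSPACE-complete. For $\alpha>1$, the first three are coNP-complete and the fourth is NP-complete.*

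*Proof.* The limits exist by Fact 1 and Theorem 1. By Fact 1, the first three problems reduce in polynomial time to almost-sure validity, and the fourth to its complement.

Conversely, let $\mathcal A$ and $\mathcal A'$ be GNNs for $\psi$ and $\neg\psi$. Almost-sure validity of $\psi$ is equivalent to each of
$$\mu(\mathcal A\leftrightarrow\top)=1,\qquad\mu(\mathcal A'\to\bot)=1,\qquad\mu(\top\to\mathcal A)=1,\qquad\mu(\mathcal A'\wedge\top)=0.$$
Now apply Theorem 2. ∎

## 7 Related Work

The closest work is by Ghosh and Schwarzentruber [2026], who introduce model counting for $K^\#$, with asymptotic truth among their motivations. They define $\mu_n$ for the uniform distribution, note that the zero-one law fails, and prove that counting models of a size given in unary is #P-complete. Their results on limits concern trees of growing branching factor, where convergence fails. Theorem 1 shows that it holds on graphs.

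Adam-Day et al. [2023] prove a zero-one law for sum GNNs that are *synchronously saturating*, a condition that excludes Example 1. Keisler and Lotfallah [2009] similarly exclude critical values for probability quantifiers. The convergence laws of Adam-Day et al. [2024; 2025] concern averages combined by Lipschitz functions, and so do not cover exact comparisons of counts. These works allow other graph models or real features, so their results and Theorem 1 are formally incomparable.

For basic modal logic, almost-sure validity in uniformly random models is decidable [Halpern and Kapron, 1994]. At the other extreme, Haber et al. [2025] interpret arithmetic in random graphs using full FO with an equicardinality quantifier. The logic $K^\#$ is a much weaker language, with decidable validity and a convergence law, and yet its almost-sure theory is undecidable.

Several ingredients have precedents. Sah and Sawhney [2021] analyse majority dynamics by following the classes of vertices with a common history, as we do with the census. Regular functions are convergent grid-based series [van der Hoeven, 2006] with analytic parameters. Encoding integers by sines goes back to Richardson [1968], and Laczkovich [2003] showed how to dispense with a constant for $\pi$.

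## 8 Conclusion and Outlook

Every GNN of the class considered here has a limiting acceptance probability at every density $cn^{-\alpha}$. As soon as the average degree grows polynomially, no algorithm decides whether this limit is 1.

Two questions remain open. The first is whether Theorem 1 holds for undirected graphs, where the independence in Lemma 1 is lost. The second is whether $\mu(\varphi)$ can be approximated by an algorithm. Our reductions do not exclude this, since their positive limits can be tiny. Our convergence proof does not provide such an algorithm either, since Lemma 2 requires recognizing when an analytic function is zero.

## Appendix

### A.1 Leading Terms of Regular Functions (Lemma 2)

Expand $g(t,z)=\sum_\gamma c_\gamma(z)t^\gamma$. By compactness, the series converges absolutely and uniformly for small $t$ and for $z$ in a complex neighbourhood of $\overline U$. Only finitely many multi-indices $\gamma$ have $\gamma\cdot b$ below any given bound. Put $C_e=\sum_{\gamma\cdot b=e}c_\gamma$.

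If every $C_e$ vanishes identically, then $f$ is zero. Otherwise, let $e$ be least with $C_e\not\equiv0$. The set $\{\gamma:\gamma\cdot b>e\}$ has a finite set $\Gamma$ of minimal elements, so its terms can be collected as $\sum_{\gamma\in\Gamma}t^\gamma g_\gamma(t,z)$ with $g_\gamma$ analytic. Hence
$$f=n^{a-e}\Big(C_e(z)+\sum_{\gamma\in\Gamma}n^{-(\gamma\cdot b-e)}g_\gamma(n^{-b_1},\dots,n^{-b_s},z)\Big).$$
This is a representation as in Definition 2, with additional exponents $\gamma\cdot b-e>0$. The zero set of $C_e$ is closed and null. Refine $U$ into boxes whose closures avoid it. ∎

### A.2 Gaussian Integrals over Polyhedra

**Lemma 4.** *Let $\Delta(n,z)\subseteq\mathbb R^d$ be defined by finitely many strict or non-strict linear inequalities with regular coefficients. Let $Q$ be a polynomial with bounded regular coefficients. After refinement, $\int_\Delta Q(y)e^{-|y|^2/2}dy$ differs from a regular function by $O(n^{-K})$, for every $K$.*

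*Proof.* A *good cone* is a set $\{\ell_1\ge0,\dots,\ell_r\ge0\}$, where $r\ge0$, the $\ell_i$ are affine forms with bounded regular coefficients, and the limits of their linear parts are linearly independent throughout $\overline U$.

We claim that, after refinement, there is $\delta>0$ such that the indicator of $\Delta$ equals an integer combination of indicators of good cones, almost everywhere on the ball $|y|\le n^\delta$. We argue by induction on $d$.

An inequality with zero linear part has a constant truth value after refinement. This settles $d=0$. Divide every other inequality by the largest absolute value of its linear coefficients. If its constant term is then unbounded, it grows like a power of $n$. For small $\delta$, the inequality then has a constant truth value on the ball. We may therefore assume that all coefficients are bounded and all limiting linear parts are nonzero.

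For each $z$, there is a direction on which none of these limiting linear parts vanishes, and the same direction works near $z$. So, after refinement and a constant rotation, each inequality bounds $y_d$ from below or above by an affine function of $y'=(y_1,\dots,y_{d-1})$ with bounded regular coefficients.

Partition $\mathbb R^{d-1}$ into polyhedra $\Delta'$ according to the signs of all differences of these functions. Over each $\Delta'$, the greatest lower bound $\ell$ and the least upper bound $u$ are fixed functions, in a fixed order. There, the indicator of $\Delta$ is almost everywhere either zero or
$$[y_d\ge\ell(y')]-[y_d\ge u(y')].$$
The first bracket is read as 1 if there is no lower bound, and the second as 0 if there is no upper bound. Apply the induction hypothesis to each $\Delta'$. Adding one form $y_d-\ell(y')$ to a good cone in $y'$ gives a good cone in $y$. This proves the claim.

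The integral outside the ball is $O(n^{-K})$ for every $K$. So it remains to integrate a monomial $Q$ over a good cone. After refinement, complete its forms with coordinate functions to an affine map $y\mapsto By+v$ such that $B(\infty,z)$ is invertible on $\overline U$. The integral is
$$|\det B|^{-1}\int_{\mathbb R_{\ge0}^r\times\mathbb R^{d-r}}Q\big(B^{-1}(w-v)\big)\,e^{-|B^{-1}(w-v)|^2/2}\,dw.$$
Near any real pair $(B,v)$ with $B$ invertible, the integrand extends holomorphically in $(B,v)$ and is dominated by a fixed Gaussian in $w$. The expression is thus analytic in $(B,v)$, and hence regular in $(n,z)$. ∎

### A.3 Binomial Probabilities of Presburger Sets (Lemma 3)

**Reductions.** Condition on the coordinates $X_i$ for which $\nu_i$ is constant. This gives a finite sum over sections of $R$, with coefficients polynomial in $\rho$. So we may assume that every $\nu_i$ is large.

Put $m_i=\rho\nu_i$. Call coordinate $i$ *Poisson* if $m_i$ is bounded, and *Gaussian* if $m_i$ is large. Poisson coordinates occur only if $\rho\to0$. Write $X=(X',X'')$ for the Poisson and Gaussian parts. From now on, $d$ is the number of Gaussian coordinates.

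A Presburger definable set of tuples of naturals is a finite disjoint union of sets $b+\mathbb Nv_1+\dots+\mathbb Nv_l$, where all vectors have natural entries and the $v_j$ are linearly independent [Ginsburg and Spanier, 1966; Eilenberg and Schützenberger, 1969]. We may assume that $R$ is one such set.

Let $v_1,\dots,v_h$ be the periods with nonzero Poisson part. Let $R_0\subseteq\mathbb N^d$ be the monoid generated by the other periods. For $k\in\mathbb N^h$, write $b+\sum_{j\le h}k_jv_j=(x'(k),w(k))$ and put $p_k=\Pr(X'=x'(k))$. Then $|x'(k)|_1\ge|k|_1$, and
$$F_R(\nu)=\sum_kp_k\sum_{x\in R_0}\Pr(X''=x+w(k)).\tag{3}$$

**Poisson coordinates.** For such a coordinate and every $x\in\mathbb N$,
$$\Pr(X_i=x)=\frac{\prod_{j<x}(m_i-j\rho)}{x!\,(1-\rho)^x}\exp\Big(m_i\frac{\log(1-\rho)}\rho\Big).$$
For any fixed $M$, the right side is holomorphic in $(m_i,\rho)$ on $|m_i|<M$, $|\rho|<1/10$. Since $x!\ge(x/e)^x$ and $e/9<1/2$, it is $O(2^{-x})$ uniformly there.

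Hence $p_k=O(2^{-|k|_1})$. Moreover, for every polynomial $C$, the sum $\sum_kp_kC(k)$ is analytic in $\rho$ and the Poisson means. It is therefore bounded and regular.

**Gaussian coordinates.** Put $s_i^2=m_i(1-\rho)$. Then $s_i$ is regular, and $s_i\ge n^\varepsilon$ for some $\varepsilon>0$. With $y=(x-m_i)/s_i$, the local Edgeworth expansion gives, for every $J$,
$$\Pr(X_i=x)=s_i^{-1}e^{-y^2/2}\sum_{j<J}s_i^{-j}Q_j(y,\rho)+O(s_i^{-J-1}),$$
where the $Q_j$ are polynomials.

This expansion is uniform in $x$ and $\rho$. Indeed, the characteristic function of $(X_i-m_i)/s_i$ has modulus at most $e^{-2t^2/\pi^2}$ on $|t|\le\pi s_i$. For small $t/s_i$, its logarithm is $-t^2/2+t^2H(\rho,t/s_i)$, where $H$ is analytic near $[0,1]\times\{0\}$ and $H(\rho,0)=0$. The Taylor coefficients of $H$ are polynomials in $\rho$, because Bernoulli cumulants of order at least 2 are divisible by $\rho(1-\rho)$. Expanding on $|t|\le s_i^{1/3}$ and applying Fourier inversion gives the formula.

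Sum the errors over $|x-m_i|\le s_i^2$, and use Bernstein's inequality outside this range. Taking $J$ large and multiplying over the coordinates, we find that the law of $X''$ is within $O(n^{-K})$, in $\ell^1(\mathbb Z^d)$, of
$$f(x)=\Big(\prod_is_i^{-1}\Big)Q(y)e^{-|y|^2/2},\qquad y_i=(x_i-m_i)/s_i.$$
Here $Q$ has bounded regular coefficients. Every derivative of $f$ of order $L$ is $O(n^{-\varepsilon L}e^{-|y|^2/4}\prod_is_i^{-1})$. So the suprema of its absolute value over the unit cubes of $\mathbb Z^d$ sum to $O(n^{-\varepsilon L})$. Fix $L\ge K/\varepsilon$.

**From sums to integrals.** Extend the periods of $R_0$ to a basis of $\mathbb R^d$, and let $\Pi$ be the half-open parallelepiped spanned by this basis. The sets $x+\Pi$ for $x\in R_0$ partition a polyhedron $\Delta$.

The functionals $T\mapsto\int_{u+\Pi}T$, for $u\in\mathbb R^d$, span the dual of the space of polynomials of degree below $L$. Indeed, if $T\neq0$, then $u\mapsto\int_{u+\Pi}T$ is a polynomial whose top-degree part is $\mathrm{vol}(\Pi)$ times that of $T$. Choose points $u_j$ that give a basis of the dual, and let the polynomials $C_j$ form the dual basis. For every $T$ of degree below $L$,
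$$T(w)=\sum_jC_j(w)\int_{u_j+\Pi}T.$$

Apply this to the Taylor polynomial of $f(x+\cdot)$. It follows that $f(x+w)$ differs from $\sum_jC_j(w)\int_{x+u_j+\Pi}f$ by $O((1+|w|)^L)$ times the largest derivative of order $L$ within distance $|w|+O(1)$ of $x$. Summing over $x\in R_0$ gives
$$\sum_{x\in R_0}f(x+w)=\sum_jC_j(w)\int_{u_j+\Delta}f+O\big((1+|w|)^{L+d}n^{-K}\big).$$
Substitute this into (3). Since $p_k=O(2^{-|k|_1})$, we obtain
$$F_R(\nu)=\sum_j\Big(\sum_kp_kC_j(w(k))\Big)\int_{u_j+\Delta}f+O(n^{-K}).$$
The inner sums are bounded and regular. After the substitution $x_i=m_i+s_iy_i$, Lemma 4 applies to each integral. ∎

### A.4 The Reduction for Intermediate Densities (Proposition 3)

Put $\beta=1-\alpha$ and $D=n^\beta$. For random quantities, $U\approx V$ means that $U/V$ converges in probability to a positive constant. The symbols $O_P$ and $o_P$ denote bounds in probability.

**Tests.** Every colour introduced below is new, and colours are ordered by their time of introduction. The number of propositions is chosen at the end and affects only constants. A *test* is $\top$ or a Boolean combination of linear inequalities in terms $\#(C\wedge\psi)$, where $\psi$ is a test that uses only colours earlier than $C$.

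Reveal the colouring first. Then reveal, colour by colour, the edges from vertices of that colour to vertices of earlier colours. Once the colours of a test $\psi$ have been processed, the vertices of any later colour satisfy $\psi$ independently, with a common conditional probability $\mathrm{pr}(\psi)$. At such a vertex, terms with different colours $C$ are independent binomial variables. Probabilities of terms below are conditional in this sense.

If $n\,\mathrm{pr}(\psi)\to\infty$, the set defined by $C\wedge\psi$ has size
$$\kappa n\,\mathrm{pr}(\psi)\Big(1+O_P\big((n\,\mathrm{pr}(\psi))^{-1/2}\big)\Big).\tag{4}$$
Write $Y(\psi)=\#(C\wedge\psi)-\#(C'\wedge\psi)$, with two new colours at each use. Suppose that $D\,\mathrm{pr}(\psi)\to\infty$. The variance of $Y=Y(\psi)$ is then $\approx D\,\mathrm{pr}(\psi)$. By (4), its mean is $O_P(\rho\sqrt{n\,\mathrm{pr}(\psi)})$, which is negligible against its standard deviation because $\rho\to0$. So (1) gives
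$$\Pr(Y=0)\approx(D\,\mathrm{pr}(\psi))^{-1/2},\qquad\Pr(Y=y)\le(1+o_P(1))\Pr(Y=0).\tag{5}$$
The second estimate holds for all $y$. It is an asymptotic equality, uniformly, on any range $|y|=o(\sqrt{D\,\mathrm{pr}(\psi)})$.

**Step 1: Thinning.** For every dyadic rational $s\ge0$, there is a test $\delta_s$ with $\mathrm{pr}(\delta_s)\approx D^{-s}$. Take $\delta_0=\top$. For $s<1$, the test $Y(\delta_s)=0$ has exponent $(1-s)/2$ by (5). A conjunction of tests with disjoint colours adds their exponents. So we obtain $1/2$, and from $2^{-j}$ we obtain first $1-2^{-j}$ and then $2^{-j-1}$.

**Step 2: Amplifying a fluctuation.** Since $\beta<1$, we can fix a dyadic $r>1$ such that $\varepsilon=1-r\beta$ lies in $(0,\beta/2)$. This $r$ is the only information about $\alpha$ and $c$ that the reduction uses.

Let $S$ and $T$ be the sets defined by $C\wedge\delta_r$ and $C'\wedge\delta_r$. We write $\#S$ and $\#T$ for the corresponding terms. Both sets have size $\approx nD^{-r}=n^\varepsilon$. By the central limit theorem, $Z=n^{\varepsilon/2}(|S|/|T|-1)$ converges in distribution to a nondegenerate centred normal variable.

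We now enlarge the two sets, maintaining the invariant
$$|T|\approx nD^{-t},\qquad|S|/|T|=1+(Z+o_P(1))n^{-\varepsilon/2}.\tag{6}$$
Initially $t=r$. Suppose that $1<t\le r$, and let $s\in[0,1)$ be dyadic. Replace $S$ and $T$ by the sets defined by
$$C\wedge\delta_s\wedge(\#S\ge1)\qquad\text{and}\qquad C'\wedge\delta_s\wedge(\#T\ge1),$$
with the same new copy of $\delta_s$ in both.

Since $\rho|T|\approx D^{1-t}\to0$, the mean value theorem shows that the two test probabilities have ratio
$$\frac{1-(1-\rho)^{|S|}}{1-(1-\rho)^{|T|}}=1+(1+o_P(1))\Big(\frac{|S|}{|T|}-1\Big).$$
The sizes grow by a factor $\approx D^{1-s}$, so the relative errors in (4) are $o_P(n^{-\varepsilon/2})$. Thus (6) persists, with $t$ decreased by $1-s$. Using such steps, bring $t$ into $(1,3/2]$, and then to $1/2$.

Now $\#S-\#T$ has a mean of absolute value $\approx|Z|D^{1/2}n^{-\varepsilon/2}$, which is $o_P(D^{1/2})$. Its standard deviation is $O_P(D^{1/4})$. This is negligible against the mean because $\varepsilon<\beta/2$. By (5), the test
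$$\zeta:\quad1\le Y(\top)\le|\#S-\#T|$$
therefore satisfies $\mathrm{pr}(\zeta)\approx|Z|n^{-\varepsilon/2}$. The absolute value is expressed by a disjunction.

**Step 3: Random Poisson means.** Build copies $\zeta_*,\zeta_0,\dots,\zeta_k$ of $\zeta$ on disjoint colours. Their variables $Z_*,Z_0,\dots,Z_k$ are asymptotically independent. Put
$$\omega_i=\zeta_i\wedge(Y(\zeta_*)=0)\wedge(Y(\zeta_*)=0),$$
where the two ties use different new colours. Since $D\,\mathrm{pr}(\zeta_*)\to\infty$, (5) gives $\mathrm{pr}(\omega_i)\approx|Z_i|/(D|Z_*|)$.

Let $\lambda_i=\kappa n\rho\,\mathrm{pr}(\omega_i)$, so that $\lambda_i\approx|Z_i/Z_*|$. The vector $\lambda$ converges in distribution to a law with a positive density on $(0,\infty)^{k+1}$. Since $n/D\to\infty$ and $\rho\to0$, (4) shows that a term $\#(C\wedge\omega_i)$ is within $o_P(1)$ of Poisson$(\lambda_i)$ in total variation. Different colours $C$ give independent copies.

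**Step 4: Evaluating sines.** Let $H$ be an integer polynomial of degree at most $g$ in the $\lambda_i$ and the $\sin\lambda_i$. Take $g$ independent Poisson terms for each $i$, and list them all as $X_1,\dots,X_L$. Multiplying the identities (2) gives
$$e^{-g(\lambda_0+\dots+\lambda_k)}H=\sum_Ec_E\Pr\nolimits_\lambda(E),\qquad c_E\in\mathbb Z.$$
Here $\Pr_\lambda$ refers to exact Poisson laws. Each event $E$ imposes on each $X_l$ one of the conditions $X_l=0$, $X_l=1$, $X_l\equiv1$ and $X_l\equiv3$.

Choose a dyadic $s\in[0,1)$ with $L(1-s)/2<1$, and take independent terms $Y_l=Y(\delta_s)$. Turn $E$ into a test $E'$ by replacing $X_l=j$ with $X_l=j\wedge Y_l=0$, and $X_l\equiv j$ with $X_l=j+4Y_l$.

Put $\Lambda=\prod_l\Pr(Y_l=0)$. By the choice of $s$, $D\Lambda\to\infty$. The $X_l$ are bounded in probability, so (5) gives $\mathrm{pr}(E')=\Lambda(\Pr_\lambda(E)+o_P(1))$.

Define $\xi_H=\sum_Ec_E\times\#(C_E\wedge E')$. By (4) and the law of large numbers, at a vertex of a later colour,
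$$\frac{\xi_H}{\kappa n\rho\Lambda}=e^{-g(\lambda_0+\dots+\lambda_k)}H+o_P(1).\tag{7}$$

**Step 5: Forcing integers.** We may assume that $P$ has degree $h\ge1$. Let $\|P\|$ be the sum of the absolute values of its coefficients, and put $\Sigma=2+\lambda_1+\dots+\lambda_k$. Consider the system
$$3<\lambda_0<4,\qquad\Big|P\Big(\frac{\lambda_1}{\lambda_0},\dots,\frac{\lambda_k}{\lambda_0}\Big)\Big|<\frac12,\qquad4h\|P\|\,\Sigma^h\,|\sin\lambda_i|<1\quad(0\le i\le k).$$
After clearing denominators and splitting absolute values, it becomes a conjunction of inequalities $H_j>0$, with each $H_j$ as in Step 4.

If $P(a)=0$ for some $a\in\mathbb N^k$, then $(\pi,\pi a_1,\dots,\pi a_k)$ solves the system. So the solutions contain a nonempty open subset of $(0,\infty)^{k+1}$.

Conversely, suppose that a positive vector $\lambda$ satisfies the non-strict inequalities $H_j\ge0$. Put $\eta=1/(4h\|P\|\Sigma^h)$. Each $\lambda_i$ is within $\pi\eta/2$ of $\pi a_i$ for some $a_i\in\mathbb N$, and $a_0=1$. For $i\ge1$,
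$$|\lambda_i/\lambda_0-a_i|\le\lambda_i\eta/6+\eta/2\le\eta\Sigma,$$
and both $\lambda_i/\lambda_0$ and $a_i$ are at most $\Sigma$. So the values of $P$ at these two points differ by at most $h\|P\|\Sigma^{h-1}\cdot\eta\Sigma=1/4$. Hence $|P(a_1,\dots,a_k)|\le3/4$, and this integer is zero.

Finally, take one last colour $C$ and put
$$\varphi_P=C\wedge\bigwedge_j(\xi_{H_j}\ge1).$$
Vertex 1 has colour $C$ with probability $\kappa$. Conditioning on this changes the colour classes by at most one vertex, so (7) holds at vertex 1.

If $P$ has a root, the limit law of $\lambda$ gives positive probability to the open set where all $H_j>0$. Then $\liminf\mu_n(\varphi_P)>0$. If $P$ has no root, then at every positive $\lambda$ some $H_j$ is strictly negative. By (7), the minimum of the normalized terms $\xi_{H_j}$ converges in distribution to an almost surely negative variable. Hence $\mu_n(\varphi_P)\to0$. ∎
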